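# A Sharp Threshold for the Mean Trust Region of Maximum a Posteriori Policy Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum a Posteriori Policy Optimisation (MPO) with Gaussian policies has three KL bounds: $\epsilon$ for the E-step, and $\epsilon_\mu,\epsilon_\Sigma$ for the mean and covariance in the M-step. We study the algorithm with exact steps on one-state problems with a smooth, strongly concave reward of condition number $\kappa$. If $\epsilon_\mu<\epsilon$, it reaches relative accuracy $\delta$ in $O(\kappa^3\log(\kappa/\delta))$ iterations, plus a start-up time polynomial in $\kappa$ and the initial data. If $\epsilon_\mu\ge\epsilon$ and $\kappa$ is large, it can need $(2\delta)^{-\kappa/14}-1$ iterations, already with two action dimensions and from an open set of initial policies. This exponent is optimal up to a constant factor. Both results hold for every fixed $\epsilon_\Sigma$. The published setting $\epsilon=\epsilon_\mu=0.1$ lies exactly at the threshold, on the exponential side.

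## 1 Introduction

Many algorithms for continuous control improve a Gaussian policy by reweighting its actions according to their value and fitting a new Gaussian to the result. The covariance then controls both exploration and step length. If it shrinks too early, learning becomes very slow while the policy is still poor.

MPO (Abdolmaleki et al., 2018a) guards against this with separate trust regions for the mean and the covariance, the second being much tighter. Its authors report good robustness to premature convergence, and they state a monotonic improvement guarantee for a variant of the algorithm. That guarantee comes with no convergence rate.

In this paper we ask whether a polynomial rate can be added. We take a favourable setting: one state, a smooth and strongly concave reward, a full covariance matrix, and exact E- and M-steps. Gradient ascent solves such problems in $O(\kappa\log(1/\delta))$ iterations.

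For the published KL bounds the answer is no. We construct a reward on the plane for which MPO needs a number of iterations exponential in $\kappa$ to divide its error by four. The construction works whenever $\epsilon_\mu\ge\epsilon$. Conversely, every $\epsilon_\mu<\epsilon$ gives global linear convergence, with polynomial dependence on $\kappa$ and on the dimension. The covariance bound has no influence on which case occurs.

The two results have a common explanation. Reweighting by a concave reward can only shrink the covariance, so the precision matrix accumulates the curvature met along the way. A thin spiral groove in the reward can therefore slow the policy indefinitely. A binding mean constraint opposes this, because the M-step converts the displacement it refuses into variance.

Our lower bound limits any guarantee for a class of MDPs containing these one-state problems. Our upper bounds concern only the one-state, exact setting.

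## 2 Background and Notation

### 2.1 Related Work

MPO descends from EM policy search (Dayan & Hinton, 1997) and relative entropy policy search (Peters et al., 2010). Its decoupled constraints come from Abdolmaleki et al. (2017). Abdolmaleki et al. (2018b) observed numerically that the constrained maximum-likelihood fit can converge prematurely, and changed the objective so that the covariance stretches along the step. The value of such stretching is also well known for CMA-ES (Hansen, 2016). We determine when the original M-step supplies enough of it.

The closest convergence theory that we know is that of Carrillo et al. (2022) for consensus-based sampling. Their optimisation mode includes unconstrained Gaussian refitting at a fixed temperature. They prove algebraic convergence to the optimum for quadratics in any dimension, and for a class of strongly convex functions in one dimension. They leave adaptive temperatures unanalysed. Theorem 1 gives a linear rate for non-quadratic functions in any dimension, with MPO's adaptive temperature and constrained fit.

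Beyer (2014) analyses Gaussian natural-gradient flows on quadratics. Khan et al. (2017) point out that in such updates the precision is a running sum of Hessians, a fact that our lower bound exploits. The explicit Gaussian guarantees for path integral control of Fazlyab et al. (2026) and Wang et al. (2026) keep the covariance fixed.

Among negative results, Chan et al. (2022) show that reducing a forward KL need not improve a policy. Li et al. (2021) prove an exponential lower bound for softmax policy gradient using long chains of states. Our example has one state and a concave reward. It is closer in spirit to McKinnon's (1998) convex counterexample for the Nelder–Mead method.

Our upper bound borrows the idea of tracking the trace of the precision from the analysis of BFGS (Powell, 1976; Byrd & Nocedal, 1989).

### 2.2 One-State Markov Decision Processes

The MDP has one state, actions $a\in\mathbb R^d$ and reward $-f(a)$. We write $f\in\mathcal F_\kappa$ if $f$ is $\ell$-strongly convex with an $L$-Lipschitz gradient and $L/\ell=\kappa$. Its minimiser is $a^*$ and its minimum is $f^*$. Every Q-function equals $-f$ plus a constant, so the discount plays no role.

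The policy at iteration $k$ is $\pi_k=\mathcal N(m_k,\Sigma_k)$, with precision $P_k=\Sigma_k^{-1}$. We put $|x|_P^2=x^\top Px$ and
$$\Delta_k=\mathbb E_{\pi_k}f-f^*,\qquad R=\Delta_0\operatorname{tr}P_0/\ell .$$

Fix $\epsilon\in(0,\infty)$ and $\epsilon_\mu,\epsilon_\Sigma\in(0,\infty]$. The **E-step** minimises $\mathbb E_qf$ subject to $\mathrm{KL}(q\|\pi_k)\le\epsilon$. Its solution is
$$q_k\propto\pi_k\exp(-\beta_kf),\qquad \mathrm{KL}(q_k\|\pi_k)=\epsilon .$$
The inverse temperature $\beta_k$ is well defined, since this divergence increases continuously and strictly from $0$ to $\infty$ with $\beta$.

The **M-step** maximises $\mathbb E_{q_k}\log\pi'$ over $\pi'=\mathcal N(m',\Sigma')$ subject to
$$D_\mu:=\tfrac12|m'-m_k|_{P'}^2\le\epsilon_\mu,\qquad D_\Sigma:=\tfrac12\big(\operatorname{tr}P'\Sigma_k-d-\log\det P'\Sigma_k\big)\le\epsilon_\Sigma .$$
These are the constraints in Appendix D of Abdolmaleki et al. (2018a). The two labels are interchanged in their displayed formulas, and we follow their text. Their experiments use $(\epsilon,\epsilon_\mu,\epsilon_\Sigma)=(0.1,0.1,10^{-4})$.

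The letters $C$ and $c$ denote positive constants depending only on $d$ and the three bounds, with $C$ and $1/c$ at most polynomial in $d$. We write $X\lesssim Y$ for $X\le CY$. When discussing one iteration we drop $k$ and use a prime for $k+1$.

## 3 The Two Regimes of MPO

### 3.1 Iteration Complexity

**Theorem 1.** *Let $\epsilon_\mu<\epsilon$. For every $d$, every $f\in\mathcal F_\kappa$, every nondegenerate Gaussian $\pi_0$ and every $\delta\in(0,1)$, we have $\Delta_k\le\delta\Delta_0$ whenever*
$$k\ge C\Big[(\kappa^2R)^{1/3}+\kappa^3\log\frac{2\kappa}{\delta}\Big].$$

**Theorem 2.** *Let $\epsilon_\mu\ge\epsilon$ and $d=2$. For every $\kappa\ge\kappa_0(\epsilon,\epsilon_\mu,\epsilon_\Sigma)$ there are an $f\in\mathcal F_\kappa$ and a non-empty open set of initial policies, all with $R\le\kappa^{15}$, from which*
$$\Delta_k\ge\tfrac12\,\Delta_0\,(1+k)^{-14/\kappa}\qquad\text{for all }k\ge0 .$$

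**Theorem 3.** *For any values of the three bounds, every $f\in\mathcal F_\kappa$ and every nondegenerate Gaussian $\pi_0$, we have $\Delta_k=O(k^{-c/\kappa})$. The factor hidden in $O(\cdot)$ may depend on $f$ and $\pi_0$.*

Thus, for $\epsilon_\mu\ge\epsilon$ and large $\kappa$, the worst-case complexity in the plane is $\delta^{-\Theta(\kappa)}$ as $\delta\to0$. On the instances of Theorem 2, dividing the error by four takes at least $2^{\kappa/14}-1$ iterations. On the same instances, any fixed $\epsilon_\mu<\epsilon$ needs $O(\kappa^6)$.

The theorems are proved in Appendices B and C. Appendix D extends them to a single, undivided KL constraint in the M-step. They rest on the following three propositions, proved in Appendix A.

### 3.2 E-Step

Let $m+v$ and $\Gamma$ be the mean and covariance of $q$. Define
$$g=\mathbb E_q\nabla f,\qquad B=I-\Sigma^{-1/2}\Gamma\Sigma^{-1/2},\qquad e=\mathbb E_qf-f^*,\qquad c_0=\exp(-1-2\epsilon).$$
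The matrix $B$ measures how much the E-step narrows the policy.

**Proposition 1.** *The E-step has the following properties.*

1. $Pv=-\beta g$ and $(P+\beta LI)^{-1}\preceq\Gamma\preceq(P+\beta\ell I)^{-1}$.
2. $|v|_P^2\le2\epsilon$, $\ \Gamma\succeq c_0\Sigma$, and $1+\beta\ell\|\Sigma\|\le1/c_0$.
3. $|g|^2\ge2\ell(e-d/\beta)$ and $e\le\Delta\lesssim\kappa e$.
4. $\epsilon-\frac12|v|_P^2\le C_0(1+\epsilon)\operatorname{tr}B$ for an absolute constant $C_0$.

By part 4, an E-step that hardly narrows the policy spends almost all its KL budget on moving the mean. This inequality does not involve $\kappa$.

### 3.3 M-Step

**Proposition 2.** *The M-step has the following properties.*

1. *A feasible $\pi'$ is its solution if and only if*
$$m'=m+sv,\qquad\Sigma'=(1-t)\Sigma+t\Gamma+\iota\,vv^\top,\qquad\iota:=t(1-s),\tag{1}$$
*for some $s,t\in(0,1]$, where $s<1$ requires $D_\mu=\epsilon_\mu$ and $t<1$ requires $D_\Sigma=\epsilon_\Sigma$.*
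2. *The solution satisfies $c_0\Sigma\preceq\Sigma'\preceq(1+2\epsilon)\Sigma$, $\ t\gtrsim1$ and $\mathbb E_q\log(\pi'/\pi)\gtrsim1$.*
3. *If $\epsilon_\mu<\epsilon$, there is a constant $c_1\gtrsim 1$ such that $\operatorname{tr}B\le c_1$ implies $\iota\gtrsim1$.*

Part 3 is the only place where the proof of Theorem 1 uses $\epsilon_\mu<\epsilon$. It says that each iteration either meets substantial curvature or adds variance along the step.

### 3.4 Policy Improvement

**Proposition 3.** *For any values of the three bounds, $e_k-e_{k+1}\gtrsim1/\beta_{k+1}$ and $\beta_k\lesssim\beta_{k+1}$.*

The first inequality is a quantitative form of EM monotonicity. The value of $q_k$ therefore improves at every iteration in both regimes.

## 4 A Spiral Reward

We now define the function in Theorem 2. Identify $\mathbb R^2$ with $\mathbb C$, take a small $\alpha>0$, and set
$$\sigma=\mathrm i\alpha-\alpha^2,\qquad b=\alpha^6,\qquad w(a)=\frac{\log|a|}{\alpha^2}+\frac{\arg a}{\alpha}\pmod{2\pi/\alpha}.$$
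The set $w=0$ is the logarithmic spiral $\tau\mapsto\exp(\sigma\tau)$.

Fix a smooth even $\psi_0$ that equals $x^2/2$ on $[-1,1]$, with $0\le\psi_0''\le1$ and $\psi_0''=0$ outside $[-2,2]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\psi$ be the $2\pi/\alpha$-periodic extension of $b^2\psi_0(w/b)\chi(w/\sqrt b)$. Define
$$f(a)=|a|^2\Big(\tfrac12+\alpha^2A\,\psi(w(a))\Big),\qquad f(0)=0,\tag{2}$$
where $A\in[6,10]$ is chosen in Appendix C.

This is a round bowl with a thin groove along the spiral. At the centre of the groove its value and gradient are those of the bowl, but its curvature across the groove is about $A/\alpha^2$. The accumulated curvature shapes the covariance so that the mean follows the groove, and we show that this motion is stable. Advancing by $\tau$ takes $\exp(\Omega(\tau))$ iterations and multiplies the error by only $\exp(-2\alpha^2\tau)$.

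## 5 Conclusion

On smooth, strongly concave one-state problems, exact Gaussian MPO has a polynomial worst-case guarantee if and only if its mean bound is strictly smaller than its E-step bound. At the published values, monotonic improvement cannot be strengthened to such a guarantee.

The hard rewards are adversarial, and the hard initial policies have polynomially small variance. We make no claim about typical tasks, sampled actions or neural policies. We have not optimised the power $\kappa^3$, and our bound on the constant in Theorem 1 deteriorates as $\epsilon_\mu$ approaches $\epsilon$.

## References

- A. Abdolmaleki, B. Price, N. Lau, L. P. Reis, G. Neumann. Deriving and improving CMA-ES with information geometric trust regions. *GECCO*, 2017.
- A. Abdolmaleki, J. T. Springenberg, Y. Tassa, R. Munos, N. Heess, M. Riedmiller. Maximum a posteriori policy optimisation. *ICLR*, 2018a.
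- A. Abdolmaleki et al. Relative entropy regularized policy iteration. arXiv:1812.02256, 2018b.
- H.-G. Beyer. Convergence analysis of evolutionary algorithms that are based on the paradigm of information geometry. *Evolutionary Computation* 22, 2014.
- H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22, 1976.
- R. H. Byrd, J. Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. *SIAM J. Numer. Anal.* 26, 1989.
- J. A. Carrillo, F. Hoffmann, A. M. Stuart, U. Vaes. Consensus-based sampling. *Stud. Appl. Math.* 148, 2022.
- A. Chan, H. Silva, S. Lim, T. Kozuno, A. R. Mahmood, M. White. Greedification operators for policy optimization. *JMLR* 23, 2022.
- P. Dayan, G. E. Hinton. Using expectation-maximization for reinforcement learning. *Neural Computation* 9, 1997.
- M. Fazlyab, S. Sharifi, J. Wang. Model predictive path integral control as preconditioned gradient descent. arXiv:2603.24489, 2026.
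- N. Hansen. The CMA evolution strategy: a tutorial. arXiv:1604.00772, 2016.
- M. E. Khan, W. Lin, V. Tangkaratt, Z. Liu, D. Nielsen. Variational adaptive-Newton method for explorative learning. arXiv:1711.05560, 2017.
- G. Li, Y. Wei, Y. Chi, Y. Chen. Softmax policy gradient methods can take exponential time to converge. arXiv:2102.11270, 2021.
- K. I. M. McKinnon. Convergence of the Nelder–Mead simplex method to a nonstationary point. *SIAM J. Optim.* 9, 1998.
- J. Peters, K. Mülling, Y. Altun. Relative entropy policy search. *AAAI*, 2010.
- G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.
- M. J. D. Powell. Some global convergence properties of a variable metric algorithm for minimization without exact line searches. *SIAM–AMS Proc.* 9, 1976.
- J. Wang, S. Sharifi, M. Fazlyab. Generalized model predictive path integral control as expectation–maximization. arXiv:2606.00317, 2026.

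## Appendix A. Proofs for a Single Iteration

We use three standard inequalities. For the first two, take a density proportional to $\exp(-V)$, where $\nabla V$ is Lipschitz and $0\prec H_-\preceq\nabla^2V\preceq H_+$ almost everywhere for constant matrices $H_\pm$.

- The Brascamp–Lieb (1976) inequality gives $\operatorname{Var}\phi\le\mathbb E[\nabla\phi^\top H_-^{-1}\nabla\phi]$.
- The Cramér–Rao inequality gives $\operatorname{Cov}\succeq H_+^{-1}$.
- Under a standard Gaussian in any dimension, $\mathbb E|\phi-\mathbb E\phi|\le\sqrt{\pi/2}\,\mathbb E|\nabla\phi|$ (Pisier, 1986).

### A.1 Proof of Proposition 1

**Part 1.** Integration by parts gives
$$Pv+\beta g=0,\qquad\beta\,\mathbb E_q[\nabla f(a)\cdot(a-m-v)]=d-\operatorname{tr}P\Gamma=\operatorname{tr}B.\tag{3}$$
The bounds on $\Gamma$ follow from the first two inequalities above.

**Part 2.** Let $\bar q=\mathcal N(m+v,\Gamma)$, and let $b_j\in(0,1)$ be the eigenvalues of $B$. Since $\log(\bar q/\pi)$ is quadratic,
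$$\mathbb E_q\log\frac{\bar q}{\pi}=\tfrac12|v|_P^2+\tfrac12\sum_j\big(-b_j-\log(1-b_j)\big)=\epsilon-\mathrm{KL}(q\|\bar q)\le\epsilon.\tag{4}$$
Every summand is non-negative, so $|v|_P^2\le2\epsilon$ and $1-b_j\ge c_0$. The last claim follows from $c_0\Sigma\preceq(P+\beta\ell I)^{-1}$.

**Part 3.** Average $f^*\ge f(a)+\nabla f(a)\cdot(a^*-a)+\frac\ell2|a^*-a|^2$ over $q$. With $x=a^*-m-v$, equation (3) gives
$$0\ge e-\operatorname{tr}B/\beta+g\cdot x+\tfrac\ell2|x|^2\ge e-d/\beta-|g|^2/(2\ell).$$
We have $e\le\Delta$ because $\pi$ is feasible in the E-step. By part 2,
$$\Delta\le\tfrac L2\big(\operatorname{tr}\Sigma+2|v|^2+2|x|^2\big)\lesssim L\big(\operatorname{tr}\Gamma+|x|^2\big)\le2\kappa e.$$

**Part 4.** Put $K=\epsilon-\frac12|v|_P^2$ and $\eta=\operatorname{tr}B$. Since $K\le\epsilon$, we may assume $\eta\le\frac12$.

Under $q$, the centred variable $\xi=\Sigma^{-1/2}(a-m-v)$ has density $\phi=\exp(-U)$ relative to the standard Gaussian $\gamma$, with $U$ convex. The definition of KL and integration by parts give
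$$\mathbb EU=-K,\qquad\mathbb E\nabla U=0,\qquad\mathbb E[\nabla U\cdot\xi]=\eta .$$
Averaging the convexity inequality
$$U(u)\ge U(\xi)+\nabla U(\xi)\cdot(u-\xi)\tag{5}$$
shows that $\tilde U=U+K+\eta$ is non-negative everywhere. Its mean is $\eta$.

Let $Y$ be the projection of $\xi$ on a unit vector. It has mean zero and variance in $[\frac12,1]$, and Brascamp–Lieb gives $\mathbb EY^4\le5$. Hölder's inequality then gives $\mathbb EY_+=\frac12\mathbb E|Y|\ge1/(2\sqrt{40})$. Set $\rho=1/30$. Since $\mathbb EY_+\le\rho+\Pr(Y\ge\rho)^{1/2}$, we obtain $\Pr(Y\ge\rho)\ge\rho^2$.

If $|u|\le\rho$, then $\tilde U\ge\tilde U(u)$ on a half-space whose boundary passes through $u$. This half-space has probability at least $\rho^2$, so $\tilde U(u)\le\eta/\rho^2$. Now use (5) with $u$ of length $\rho$ in the direction of $\nabla U(\xi)$, and average. The result is $\mathbb E|\nabla U|\le\eta/\rho^3$. Pisier's inequality yields
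$$\int(\phi-1)_+\,d\gamma=\tfrac12\int|\phi-1|\,d\gamma\le\eta/\rho^3 .$$
Finally, $\log\phi\le K+\eta\le\epsilon+\frac12$, and $\phi\log\phi\le(1+\log\phi)(\phi-1)$ wherever $\phi\ge1$. Hence $K=\int\phi\log\phi\,d\gamma\le(\epsilon+\frac32)\eta/\rho^3$. ∎

### A.2 Proof of Proposition 2

**Part 1.** Use the natural parameters $(P',P'(m'-m))$. In these, the objective is strictly concave with compact superlevel sets, and $D_\mu,D_\Sigma$ are convex and vanish at $\pi$. So the solution exists and is unique, and the KKT conditions characterise it.

Let $\eta_\mu,\eta_\Sigma\ge0$ be the multipliers and $x=m'-m$. Up to a constant, $-2$ times the Lagrangian is
$$(1+\eta_\Sigma)\log\det\Sigma'+\operatorname{tr}P'\big[\Gamma+(v-x)(v-x)^\top+\eta_\mu xx^\top+\eta_\Sigma\Sigma\big].$$
Minimising over $x$ and then over $\Sigma'$ gives (1), with $s=1/(1+\eta_\mu)$ and $t=1/(1+\eta_\Sigma)$.

**Part 2.** The matrix bounds follow from (1), $c_0\Sigma\preceq\Gamma\preceq\Sigma$ and $vv^\top\preceq2\epsilon\Sigma$. The eigenvalues of $P\Sigma'$ are also within $(1+2\epsilon)t$ of $1$, so $D_\Sigma\lesssim t^2$. Either $t=1$ or $D_\Sigma=\epsilon_\Sigma$, and therefore $t\gtrsim1$.

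By (4) and Proposition 1.4,
$$\mathbb E_q\log(\bar q/\pi)\ge\tfrac12|v|_P^2+(\operatorname{tr}B)^2/(4d)\gtrsim1 .$$
At $\bar q$ we have $D_\mu\le\epsilon/c_0$ and $D_\Sigma\le d/c_0$. Move from $\pi$ towards $\bar q$ in natural parameters by the fraction $\min(1,c_0\epsilon_\mu/\epsilon,c_0\epsilon_\Sigma/d)$. By convexity this point is feasible. By concavity it achieves at least the same fraction of the gain of $\bar q$.

**Part 3.** Proposition 1.4 gives $|v|_P^2\ge\epsilon+\epsilon_\mu$ when $c_1$ is small enough. Since $\Sigma'\preceq(1+2\epsilon(1-s))\Sigma$, feasibility implies
$$2\epsilon_\mu\ge\frac{s^2(\epsilon+\epsilon_\mu)}{1+2\epsilon(1-s)}.$$
As $\epsilon_\mu<\epsilon$, this bounds $s$ away from $1$. Thus $\iota=t(1-s)\gtrsim1$. ∎

### A.3 Proof of Proposition 3

The distribution $q_k$ minimises $\beta_k\mathbb E_qf+\mathrm{KL}(q\|\pi_k)$ over all $q$. Compare $q_{k+1}$ with $q_k$ in this problem, first at iteration $k+1$ and then at iteration $k$:
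$$\beta_{k+1}(e_k-e_{k+1})\ge\mathbb E_{q_k}\log\frac{\pi_{k+1}}{\pi_k},\qquad\beta_k(e_k-e_{k+1})\le\mathbb E_{q_{k+1}}\log\frac{\pi_{k+1}}{\pi_k}.$$
The first right-hand side is $\gtrsim1$ by Proposition 2.2. By Propositions 1.2 and 2.2, the second is at most
$$\tfrac d2\log(1/c_0)+\tfrac12\operatorname{tr}P_k\Gamma_{k+1}+\tfrac12|s_kv_k+v_{k+1}|_{P_k}^2\lesssim1.$$
Both claims follow. ∎

## Appendix B. Proof of the Upper Bounds

### B.1 Evolution of the Precision

Let $\lambda_k$ be the smallest eigenvalue of $P_k$.

**Proposition 4.** *For any values of the three bounds,*
$$\operatorname{tr}P_{k+1}\le\operatorname{tr}P_k+CL\beta_k-c\,\ell\,\iota_k\beta_k^2e_k,\tag{6}$$
$$\ell\beta_k^2e_k\lesssim\operatorname{tr}P_k,\tag{7}$$
$$c\,\ell\beta_k\le\lambda_{k+1}-\lambda_k+C\iota_k\lambda_k.\tag{8}$$

*Proof.* Let $P^\circ=((1-t)\Sigma+t\Gamma)^{-1}$. Propositions 1.1 and 1.2 give
$$P+c_0t\beta\ell I\preceq P^\circ\preceq P+\beta LI,\qquad v^\top P^\circ v\le2\epsilon/c_0 .$$
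For the first bound, apply $(1-tx/(1+x))^{-1}\ge1+c_0tx$ to each eigenvalue $x$ of $\beta\ell\Sigma$.

The Sherman–Morrison formula gives
$$\operatorname{tr}P'=\operatorname{tr}P^\circ-\frac{\iota|P^\circ v|^2}{1+\iota\,v^\top P^\circ v}.$$
Moreover, $|(P^\circ-P)v|^2\le\beta L\,v^\top P^\circ v\lesssim\beta L$. Hence $|P^\circ v|^2\ge\frac12\beta^2|g|^2-C\beta L$, and Proposition 1.3 gives (6).

Next, $\beta^2|g|^2=|Pv|^2\le2\epsilon\operatorname{tr}P$ and $\ell\beta\le\lambda/c_0$. With Proposition 1.3 these give (7).

Finally, $\Sigma'\preceq(1+2\epsilon\iota/c_0)(P^\circ)^{-1}$, so $(1+C\iota)\lambda'\ge\lambda+c\ell\beta$. Since $\lambda'\le\lambda/c_0$, this gives (8). ∎

### B.2 Proof of Theorem 1

Rescaling $f$ changes neither the policies nor $\kappa$ and $R$, so assume $\Delta_0=1$. Put
$$w_k=1/e_k,\qquad W_N=\sum_{k=0}^Nw_k,\qquad T_N=\sum_{k=0}^N\beta_k .$$
The sequence $w_k$ is increasing, and $w_0\ge1$.

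**Step 1: Comparing $T_N$ with the added variance.** We claim that
$$T_N\lesssim\kappa\Big(\sum_{k<N}\iota_k\beta_k+\beta_N\Big).\tag{9}$$
Call iteration $k$ *flat* if $\operatorname{tr}B_k\le c_1$, and *curved* otherwise. A flat iteration has $\beta_k\lesssim\iota_k\beta_k$ by Proposition 2.3. A curved iteration has $\lambda_k\lesssim L\beta_k$, because $B_k\preceq\beta_kL\Sigma_k$ by Proposition 1.1.

Sum (8) over a maximal run $i,\dots,j$ of curved iterations in $\{0,\dots,N-1\}$:
$$\ell\sum_{k=i}^j\beta_k\lesssim\lambda_{j+1}+L\sum_{k=i}^j\iota_k\beta_k .$$
Propositions 2.2 and 3 give $\lambda_{j+1}\lesssim\lambda_j\lesssim L\beta_j\lesssim L\beta_{j+1}$. The index $j+1$ is flat or equals $N$, and it is different for different runs. Summing over all runs and all flat iterations proves (9).

**Step 2: An upper bound on $T_N$.** Let $X=\sum_{k<N}\iota_k\beta_k^2e_k+\beta_N^2e_N$. Summing (6) and applying (7) at $N$ gives $X\lesssim R+\kappa T_N$. By (9), Cauchy–Schwarz and $\iota_k\le1$, we also have $T_N^2\lesssim\kappa^2XW_N$. Solving the resulting quadratic inequality gives
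$$T_N\lesssim\kappa^3W_N+\kappa\sqrt{RW_N}.\tag{10}$$

**Step 3: A lower bound on $T_N$.** For $N\ge1$, Proposition 3 and Cauchy–Schwarz give
$$T_N\gtrsim\sum_{k=1}^N\frac1{e_{k-1}-e_k}\ge\sum_{k=1}^N\frac{w_{k-1}^2}{w_k-w_{k-1}}\ge\frac{W_{N-1}^2}{w_N}.$$
Either $w_N\ge W_N/2$ or $W_{N-1}\ge W_N/2$. With (10), this shows that every $N\ge1$ satisfies at least one of
$$\text{(a)}\quad w_N\ge\frac{cW_N}{\kappa^3},\qquad\qquad\text{(b)}\quad w_N\ge\frac{cW_N^{3/2}}{\kappa\sqrt R}.$$

**Step 4: Counting.** Let $N_1=\lceil(\kappa^2R)^{1/3}\rceil$. In case (b),
$$W_{N-1}^{-1/2}-W_N^{-1/2}\ge\frac{w_N}{2W_N^{3/2}}\gtrsim\frac1{\kappa\sqrt R}.$$
Since $W_{N_1}\ge N_1$, case (b) occurs at most $C\kappa\sqrt{R/N_1}\le CN_1$ times after $N_1$.

In case (a), $W_N\ge(1+c\kappa^{-3})W_{N-1}$. From its $j$-th occurrence onwards we therefore have $w_k\ge c\kappa^{-3}(1+c\kappa^{-3})^j$. Since $\Delta_k\lesssim\kappa/w_k$, it suffices to take $j\ge C\kappa^3\log(2\kappa/\delta)$. ∎

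### B.3 Proof of Theorem 3

By (6), $Z_k:=\operatorname{tr}P_0+CL\sum_{j<k}\beta_j$ is at least $\operatorname{tr}P_k$. Proposition 3 and (7) give
$$\frac{e_{k-1}}{e_k}-1\gtrsim\frac1{\beta_ke_k}\gtrsim\frac{\ell\beta_k}{Z_k}\gtrsim\frac1\kappa\Big(\frac{Z_{k+1}}{Z_k}-1\Big).$$
Bernoulli's inequality and telescoping yield $e_N\le e_0(Z_1/Z_{N+1})^{c/\kappa}$ for some $c\le1$.

Proposition 3 also gives $\sum_{k=1}^N1/\beta_k\lesssim e_0$. By Cauchy–Schwarz, $Z_{N+1}\gtrsim LN^2/e_0$. The theorem follows from $\Delta_N\lesssim\kappa e_N$. ∎

## Appendix C. Proof of the Lower Bound

Here $d=2$ and $\epsilon_\mu\ge\epsilon$. Set
$$\theta=0\ \text{ if }\epsilon_\mu>\epsilon,\qquad\theta=\frac{\epsilon}{1+\epsilon}\ \text{ if }\epsilon_\mu=\epsilon .$$

### C.1 Update Rule for a Narrow Gaussian Policy

**Proposition 5.** *Let $\pi$ have mean $m$ and precision $h^{-2}S$. Let $f$ be a convex cost with bounded third derivatives on the ball of radius $\sqrt h/4$ about $m$, and write $g=\nabla f(m)$ and $H=\nabla^2f(m)$. Suppose that $(S,g,H)$ lies in a compact set on which $S\succ0$, $g\ne0$ and $H\succ0$. Put $u=-S^{-1}g$ and $\beta_*=\sqrt{2\epsilon/(g^\top S^{-1}g)}$. Then, as $h\to0$,*
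$$m'=m+h\beta_*u+O(h^2),\qquad h^2P'=S+h\beta_*\Big(H-\theta\,\frac{u^\top Hu}{(g^\top u)^2}\,gg^\top\Big)+O(h^2).$$
*The estimates are uniform, given the three bounds, the compact set and the bound on the third derivatives.*

*Proof.* Write $a=m+hS^{-1/2}\xi$, so that $\pi$ is standard Gaussian in $\xi$. Put $\tilde g=S^{-1/2}g$ and $\tilde H=S^{-1/2}HS^{-1/2}$.

**E-step.** Take $\beta=\bar\beta/h$ with $\bar\beta$ bounded, and let $V=\beta(f(a)-f(m))$. For $|\xi|\le ch^{-1/2}$,
$$V=V_2+O(h^2|\xi|^3),\qquad V_2=\bar\beta\big(\tilde g\cdot\xi+\tfrac h2\,\xi^\top\tilde H\xi\big).$$
By convexity, both $V$ and $V_2$ are at least $-C|\xi|$ everywhere.

Consider the Gaussian integrals of $V\exp(-V)$ and of $\exp(-V)$ times a monomial of degree at most two. Replacing $V$ by $V_2$ changes them by $O(h^2)$ inside this ball and by $O(\exp(-c/h))$ outside it. So, up to $O(h^2)$, the mean, covariance and KL divergence of $q$ are those of the Gaussian defined by $V_2$. In the coordinates $\xi$,
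$$v=-\bar\beta\tilde g+O(h),\qquad\Gamma=I-h\bar\beta\tilde H+O(h^2),\qquad\mathrm{KL}(q\|\pi)=\tfrac12|v|^2+O(h^2).$$
Since the divergence increases with $\beta$, the E-step has $\bar\beta=\beta_*+O(h)$ and $|v|^2=2\epsilon+O(h^2)$.

**M-step.** Try $t=1$ and $s=1-x$ in (1), with $0\le x=O(h)$. Let $j=h\beta_*\tilde g^\top\tilde H\tilde g/|\tilde g|^2$, which is at least $ch$. Then
$$D_\Sigma=O(h^2),\qquad D_\mu=\epsilon\big(1+j-(2+2\epsilon)x\big)+O(h^2).$$
If $\epsilon_\mu>\epsilon$, the choice $x=0$ is feasible. If $\epsilon_\mu=\epsilon$, continuity gives a positive $x=j/(2+2\epsilon)+O(h^2)$ with $D_\mu=\epsilon$. In both cases Proposition 2.1 shows that this is the solution, and
$$\Sigma'=I-h\beta_*\tilde H+\theta j\,\tilde g\tilde g^\top/|\tilde g|^2+O(h^2).$$
Invert this matrix and return to the original coordinates. ∎

### C.2 Proof of Theorem 2

Let $f$ be given by (2). All $O(\cdot)$ terms below are uniform in small $\alpha$, and $o(1)$ refers to $\alpha\to0$.

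**Step 1: Convexity and smoothness.** The definition of $\psi$ gives
$$0\le\psi\le Cb^{3/2},\qquad|\psi'|\le Cb,\qquad-C\sqrt b\le\psi''\le1+C\sqrt b .$$
Also $\alpha^2|a|^2|\nabla w|^2=1+\alpha^{-2}$ and $\alpha^2|a|^2\|\nabla^2w\|=O(1)$. For $a\ne0$, therefore,
$$\nabla^2f=I+A\psi''(w)\,\alpha^2|a|^2\,\nabla w\nabla w^\top+O(b).$$
Since $\sqrt b=\alpha^3$,
$$(1-O(\alpha))I\preceq\nabla^2f\preceq(A\alpha^{-2}+O(1))I.\tag{11}$$
As $\nabla f=O(|a|)$, the function is $C^1$ at the origin. So (11) gives global strong convexity and smoothness. Moreover $f(a)\ge|a|^2/2$, so $f^*=0$.

**Step 2: A moving frame.** The frame at $\tau$ has real coordinates $(x,y)$ defined by
$$a=\exp(\sigma\tau)(1+\sigma x+\alpha^2y).$$
MPO commutes with invertible affine maps of the action, and is unaffected by increasing affine maps of the cost. Since $f(\exp(\sigma\tau)a)=\exp(-2\alpha^2\tau)f(a)$, in every frame we may use the same convex cost
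$$\hat f(x,y)=\big(f(\hat a)-\tfrac12\big)/\alpha^2,\qquad\hat a=1+\sigma x+\alpha^2y .$$
Near $(0,0)$, wherever $|w(\hat a)|\le b$, this cost agrees with
$$F(x,y)=\frac{|\hat a|^2-1}{2\alpha^2}+\frac A2|\hat a|^2w(\hat a)^2 .$$
Expanding $\log\hat a$ shows that $w(\hat a)$ and $F$ extend analytically in $(x,y,\alpha)$ to $\alpha=0$, and that $w(\hat a)=y+O(x^2+y^2)$. At $\alpha=0$,
$$w=y+\tfrac12x^2,\qquad F=-x+w+\tfrac A2w^2.\tag{12}$$
The change from the frame at $\tau$ to the frame at $\tau+r$ is affine, and also extends analytically to $\alpha=0$. There it becomes
$$(x,y)\mapsto\big(x-r,\ y+rx-\tfrac12r^2\big).\tag{13}$$

**Step 3: Reduced dynamics.** Describe a policy near the spiral in the frame $\tau$ in which its mean is $(0,y)$ with $y$ small. Write its precision in that frame as
$$h^{-2}\begin{pmatrix}1&-p\\-p&n\end{pmatrix},$$
and put $\zeta=(y,p,n)$. The five numbers $(\tau,\zeta,h)$ are local coordinates on the set of Gaussian policies.

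Suppose that $|y|\le b/2$, $h\le b^2$ and $(p,n)$ is near $(1,3)$. Then $\hat f=F$ on the ball of radius $\sqrt h/4$ about the mean. By (12), Proposition 5 applies uniformly in small $\alpha$.

After the update, advance the frame by the amount $r$ that returns the first coordinate of the mean to zero. This operation is smooth, so Taylor expansion gives
$$ch\le r\le Ch,\qquad\zeta'=\zeta+rX(\zeta)+O(h^2),\qquad\log h'=\log h-\tfrac r2\Lambda(\zeta)+O(h^2).\tag{14}$$
The functions $X$ and $\Lambda$ are computed from $F$ and the frame change. They are smooth in $(\zeta,\alpha,A)$ for $(\zeta,\alpha)$ in a fixed neighbourhood of $((0,1,3),0)$. The lower bound on $r$ holds by continuity from $\alpha=0$, where we now calculate everything.

Put $G=1+Ay$. By (12), $g=(-1,G)$ and $H=\operatorname{diag}(G,A)$. Define
$$z=\frac{p-G}{n-pG},\qquad J=1-pz,\qquad\omega=\theta\,\frac{G+Az^2}{(1-Gz)^2}.$$
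Then $u=(1,z)/J$, so $h\beta_*=Jr+O(h^2)$. To first order, the update adds $rJ(H-\omega gg^\top)$ to $S$. The frame change (13) then adds $2pr$ to the upper-left entry and $-nr$ to the off-diagonal entries. Renormalising the upper-left entry to $1$ gives
$$\Lambda=J(G-\omega)+2p,\qquad X=\big(z,\ \ n-J\omega G-\Lambda p,\ \ J(A-\omega G^2)-\Lambda n\big).\tag{15}$$

**Step 4: A stable equilibrium.** For $\alpha=0$ and $A=9-2\theta$, the field (15) vanishes at $(0,1,3)$, where $\Lambda=3-\theta$. At this point
$$dz=\tfrac12(dp-dG),\qquad dJ=-dz,\qquad d\omega=\theta\,dp,\qquad d\Lambda=\tfrac{3-\theta}2(dG+dp).$$
In the coordinates $(G,p,n)$, the Jacobian of the field is therefore
$$\begin{pmatrix}-A/2&A/2&0\\-(3+2\theta)/2&-A/2&1\\-2\theta&-A&-(3-\theta)\end{pmatrix}.$$
Its characteristic polynomial is
$$\xi^3+(12-3\theta)\xi^2+A(7-\theta)\xi+\tfrac32A^2 .$$
All coefficients are positive, and $(12-3\theta)(7-\theta)\ge54>\frac32A$. By the Routh–Hurwitz criterion, every root has negative real part.

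Now hold $y=0$. At the same point, the derivative of $X$ in $(p,n,A)$ is triangular with diagonal $(\frac12,1,1)$. For small $\alpha$, the implicit function theorem gives
$$A=9-2\theta+o(1),\qquad\zeta_\alpha=(0,\,1+o(1),\,3+o(1)),\qquad X(\zeta_\alpha)=0 .$$
We use this value of $A$ in (2).

**Step 5: The policy stays in the groove.** Lyapunov's theorem for the stable Jacobian gives an inner product, independent of $\alpha$, and a $\nu>0$ such that
$$\langle X(\zeta),\zeta-\zeta_\alpha\rangle\le-2\nu\|\zeta-\zeta_\alpha\|^2$$
for small $\alpha$ and $\zeta$ near $\zeta_\alpha$. Scale it so that $|y|\le\|\zeta-\zeta_\alpha\|$.

Consider the region $\|\zeta-\zeta_\alpha\|\le b/2$, $h\le b^2$. There $\|X(\zeta)\|\le C\|\zeta-\zeta_\alpha\|$ and $h^2\le Chr$, so (14) gives
$$\|\zeta'-\zeta_\alpha\|\le(1-\nu r)\|\zeta-\zeta_\alpha\|+Cb^2r,\qquad\log\frac h{h'}=\frac{3-\theta+o(1)}2\,r .$$
For small $\alpha$ we have $Cb^2\le\nu b/2$ and $h'<h$. The region is therefore invariant.

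**Step 6: Counting iterations.** Start anywhere in the open set
$$|\tau_0|<1,\qquad\|\zeta_0-\zeta_\alpha\|<b/2,\qquad b^2/2<h_0<b^2 .$$
Since $r\le Ch$, we have $1/h_{k+1}\le1/h_k+C$. Hence $h_0/h_k\le1+Ch_0k\le1+k$, and Step 5 gives
$$\tau_k-\tau_0\le\frac{2\log(1+k)}{3-\theta-o(1)} .$$
By Jensen's inequality, $\Delta_k\ge\frac12|m_k|^2=(\frac12+o(1))\exp(-2\alpha^2\tau_k)$.

The frame at $\tau_0$ has norm $O(\alpha)$ and inverse norm $O(\alpha^{-2})$. In the original coordinates, $\operatorname{tr}\Sigma_0=O(\alpha^2h_0^2)$ and $\operatorname{tr}P_0=O(\alpha^{-4}h_0^{-2})$. With (11) this gives $\Delta_0=\frac12+o(1)$ and $R=O(\alpha^{-28})$. For small $\alpha$ and all $k$, we conclude that
$$\Delta_k\ge\tfrac12\Delta_0(1+k)^{-4\alpha^2/(3-\theta-o(1))}.$$

Since $\theta<1$, we can fix $A_1$ with $9-2\theta<A_1<\frac72(3-\theta)$. Take $\alpha=\sqrt{A_1/\kappa}$. For large $\kappa$, inequality (11) gives $f\in\mathcal F_\kappa$. We also have $R\le\kappa^{15}$ and $4\alpha^2/(3-\theta-o(1))\le14/\kappa$. ∎

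## Appendix D. The Undivided KL Constraint

The main text of Abdolmaleki et al. (2018a) uses a single M-step constraint, which we write as $\mathrm{KL}(\pi\|\pi')=D_\mu+D_\Sigma\le\epsilon_M$. Theorems 1–3 also hold for this version, with $\epsilon_M$ in place of $\epsilon_\mu$. Only Propositions 2 and 5 need checking.

There is now one multiplier, so (1) holds with $s=t$, and $t<1$ requires the constraint to be tight. The estimate $D_\mu+D_\Sigma\lesssim t^2$ gives $t\gtrsim1$. The interpolation towards $\bar q$ uses the fraction $\min(1,c_0\epsilon_M/(\epsilon+d))$. Proposition 2.3 uses only $D_\mu\le\epsilon_M$.

In Proposition 5, take $s=t=1-x$ with $x=O(h)$. This changes $\Sigma'$ by $O(h^2)$ in the coordinates $\xi$, and $D_\Sigma$ is still $O(h^2)$. So $D_\mu+D_\Sigma$ has the same expansion as $D_\mu$ had before, and the conclusion is unchanged. ∎
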